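# OPTIMAL EQUILIBRIA OF MANY-PERSON GAMES ON A PRODUCT OF UNIT SIMPLICES: A POLYNOMIAL LABELLING ALGORITHM AND MATCHING CONDITIONAL LOWER BOUNDS

Claude

*Autonomous unpublished manuscript*

We study the cost of selecting a best solution of the complementarity problem of an $N$-person game in normal form, with a bounded number of pure strategies per player. The task is to find an $\varepsilon$-equilibrium whose average payoff is at most $\varepsilon$ below that of the best equilibrium. For $2^{-N}\le\varepsilon<1$, a randomized algorithm does this in time $(\log(N/\varepsilon))^{O(N)}$. It labels the points of a fixed grid with polynomials and never refines the grid. Under the randomized gap exponential time hypothesis, the bound is optimal up to the constant in the exponent, for regularly varying accuracies bounded away from $1$. Thus, for every fixed $\varepsilon<1$, the complexity in terms of the size $L$ of the payoff table is $L^{\Theta(\log\log\log L)}$. Under the ordinary randomized exponential time hypothesis it is $L^{\Theta(\log\log\log L)}$ for $\varepsilon=1/N$ and $L^{\Theta(\log\log L)}$ for $\varepsilon=2^{-N}$.

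**1. Introduction.** Consider a game in which player $j\in\{1,\dots,N\}$ has $n_j+1$ pure strategies. Its mixed profiles form the product of unit simplices $S=S^{n_1}\times\dots\times S^{n_N}\subset R^m$, where $m=\sum_j(n_j+1)$. Payoffs lie in $[0,1]$ and are listed in a table. Let $\pi_j(x)$ be the expected payoff of player $j$ at $x\in S$. Let $z_{jh}(x)$ be what that player gains by switching to pure strategy $h$. The Nash equilibria are the solutions of the nonlinear complementarity problem (NLCP) $z(x)\le0$ on $S$. Logarithms are to base two.

Simplicial methods for such problems go back to Scarf [21]. Van der Laan, Talman and Van der Heyden [13] gave a restart algorithm on $S$ that accepts an arbitrary labelling and can move within boundary faces, where equilibria of games commonly lie. It gains accuracy by refining the grid, and it returns whichever solution lies at the end of its path. Their work raises two quantitative questions. How must the effort on $S$ grow with the number of players and with the accuracy? What does it cost to obtain a particular solution, such as the best one or one on a prescribed face?

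For two players with many strategies, selection is well understood. The exact problem is NP-hard (Gilboa and Zemel [9]). The grid search of Lipton, Markakis and Mehta [14] solves the approximate problem in quasi-polynomial time. After work of Hazan and Krauthgamer [11], Braverman, Ko and Weinstein [6] showed that this is nearly optimal under the exponential time hypothesis (ETH). Rubinstein [20] and Golowich [10] give conditional lower bounds for finding an arbitrary approximate equilibrium.

Less is known for many players with few strategies. With two strategies each, the table has $L=N2^N$ entries. Babichenko, Barman and Peretz [2] proved that a grid with $O(\varepsilon^{-2}\log(N/\varepsilon))$ steps per player contains an $\varepsilon$-equilibrium. Their sampling argument also nearly preserves the payoffs of any given equilibrium. For fixed $\varepsilon$ this yields an algorithm with the unusual running time $L^{O(\log\log\log L)}$. Real algebraic methods [3] solve the problem exactly in time $L^{O(\log\log L)}$. Arieli and Babichenko [1] obtained polynomial time when a small fraction of the players need not reply approximately optimally. We know of no earlier superpolynomial lower bound for selecting an equilibrium in these games.

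This paper determines the complexity of selection, up to the constant in the exponent and under standard hypotheses. The answer is $(\log(N/\varepsilon))^{\Theta(N)}$. In particular, for two strategies per player:

| Accuracy | Complexity | Hypothesis for the lower bound |
|---|---|---|
| any fixed $\varepsilon\in(0,1)$ | $L^{\Theta(\log\log\log L)}$ | Gap-ETH |
| $\varepsilon=1/N$ | $L^{\Theta(\log\log\log L)}$ | ETH |
| $\varepsilon=2^{-N}$, or exact decision | $L^{\Theta(\log\log L)}$ | ETH |

The triple logarithm of [2] is therefore intrinsic to selection, and by Gap-ETH there is no polynomial time approximation scheme. Grid refinement, on the other hand, is a wasteful way to buy accuracy. Our algorithm replaces the integer and vector labels of [13] by Taylor polynomials. This reduces the cost per player from a power of $1/\varepsilon$ to a power of $\log(1/\varepsilon)$. The lower bounds concern selection only, and say nothing about finding an arbitrary equilibrium.

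The main difficulty lies in the first row of the table. A payoff function sees one realized bit from each player and is compared only to constant accuracy. Nevertheless, we must store and verify about $\log\log N$ bits per player. We store them in a Hadamard transform of the mixed profile. In these coordinates the sampling noise is nearly Gaussian, and its variance can be certified by a few extra players. The noise can then be removed by deconvolution.

Several ingredients come from elsewhere. Our monitors are modelled on the observing players of [1]. The product equations of §4 are of the kind McKelvey and McLennan [16] used to construct games with many equilibria. Reading many bits from one real number through rapidly growing frequencies is a classical device [23]. Lemma 3.2 is a variant of the isolation lemmas of [17] and [4].

§2 states the results and prepares the reductions. §3 describes the algorithm. §4 proves the lower bound at high accuracy, and §5 the one at constant accuracy. §6 gives applications.

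**2. Theoretical results.** Let $W(x)=N^{-1}\sum_j\pi_j(x)$, and let $W^*$ be the maximum of $W$ over the exact equilibria.

2.1. DEFINITION. A point $x\in S$ is an *$\varepsilon$-equilibrium* if $z_{jh}(x)\le\varepsilon$ for all $(j,h)$. It is *$\varepsilon$-optimal* if in addition $W(x)\ge W^*-\varepsilon$.

2.2. THEOREM. *Let $2^{-m}\le\varepsilon<1$, and let $\varepsilon$ and the payoffs be rationals of at most $\tau$ bits. A randomized algorithm finds an $\varepsilon$-optimal equilibrium, with probability at least $1/2$, in time $(\log(2m/\varepsilon))^{O(m)}\tau^{O(1)}$.*

With boundedly many strategies per player, $m=O(N)$.

We state the two hypotheses for bounded-error randomized algorithms and for 3-CNF formulas with $\mu$ clauses.

*ETH* [12]. For some $\delta>0$, satisfiability cannot be decided in time $O(2^{\delta\mu})$.

*Gap-ETH* [7, 15]. There are $\delta,s>0$ and $\Delta$ such that time $O(2^{\delta\mu})$ does not suffice to distinguish satisfiable formulas from formulas in which every assignment violates at least $s\mu$ clauses, even if each variable occurs in at most $\Delta$ clauses.

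These forms follow from the usual ones by sparsification [12] and degree reduction [18]. All our reductions are deterministic.

2.3. DEFINITION. A rational sequence $\varepsilon(N)$ is *regular* if it is computable in time $N^{O(1)}$ and, for all large $N$, satisfies $2^{-N}\le\varepsilon(N)<1$ and $\varepsilon(N)^2\le\varepsilon(N+1)\le\varepsilon(N)$.

Constants in $(0,1)$, $1/N$ and $2^{-N}$ are regular. In the next two theorems every player has two strategies and the payoffs have $N^{O(1)}$ bits. An algorithm need only succeed with probability $1/2$.

2.4. THEOREM. *Assume ETH. There are $c,\varepsilon_0>0$ such that, for every regular $\varepsilon=\varepsilon(N)$ that is eventually at most $\varepsilon_0$, no algorithm finds $\varepsilon$-optimal equilibria in time $O((\log(1/\varepsilon))^{cN})$.*

2.5. THEOREM. *Assume Gap-ETH. There is $c>0$ such that, for every regular $\varepsilon=\varepsilon(N)$, no algorithm finds $\varepsilon$-optimal equilibria in time $O((\log(N/\varepsilon))^{cN})$. For constant $\varepsilon\in(0,1)$ this holds even for games with payoffs in $\{0,1\}$.*

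The same construction gives an unconditional bound on the number of vertices that a subdivision of $S$ needs.

2.6. THEOREM. *There is $c>0$ such that, for fixed $\varepsilon\in(0,1)$ and large $N$, any set of profiles that contains an $\varepsilon$-optimal equilibrium of every two-strategy $N$-person game has at least $(\log N)^{cN}$ elements.*

Both reductions pass through a system of tests. Call the two strategies $\pm1$, and describe a mixed strategy by its mean $y_j\in[-1,1]$. A *test* is a function $g:\{\pm1\}^n\to[-1,1]$. We write $g(y)$ for its expectation when the arguments are independent with means $y$. This is the multilinear extension of $g$.

2.7. LEMMA. *Let $g_1,\dots,g_M$ be tests on $n$ arguments, let $R\ge1$, and let $N\ge n+RM$. There is a two-strategy $N$-person game with the following properties, where $y$ denotes the means of the first $n$ players.*

(i) *If some $y$ has $\max_i g_i(y)\le0$, then $W^*\ge1-RM/N$.*

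(ii) *If an $\varepsilon$-equilibrium $x$ has $\max_i g_i(y)\ge\gamma>0$, then $W(x)\le(\varepsilon/\gamma)^R+RM/N$.*

*If the tests take the values $\pm1$, all payoffs are $0$ or $1$.*

PROOF. The last $RM$ players are *monitors*, $R$ for each test. Let $a$ be the realized strategies of the first $n$ players. A monitor of $g_i$ either objects and receives $\max(g_i(a),0)$, or is silent and receives $\max(-g_i(a),0)$. The expected advantage of objecting is therefore $g_i(y)$. Every other player receives $1$ if all monitors are silent, and $0$ otherwise. These players are always indifferent between their strategies.

In case (i), $y$ together with silent monitors forms an equilibrium. In case (ii), let $g_i(y)\ge\gamma$. A monitor of $g_i$ who is silent with probability $p$ gains at least $p\gamma$ by objecting, so $p\le\varepsilon/\gamma$. All monitors are then silent with probability at most $(\varepsilon/\gamma)^R$. ■

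Now let $F$ be a formula with $\mu$ clauses and $\nu\le3\mu$ variables, with truth values $\pm1$. A clause may repeat a literal. We use three copies $\xi=(\xi^1,\xi^2,\xi^3)\in R^{3\nu}$ of the variables. Suppose that the $t$th literal of clause $C$ is true when variable $i_t$ equals $\varsigma_t$. Put

$$V_C(\xi)=\prod_{t=1}^3\frac{1-\varsigma_t\xi^t_{i_t}}2+\frac{1-\xi^1_{i_2}\xi^2_{i_2}}2+\frac{1-\xi^1_{i_3}\xi^3_{i_3}}2,\qquad V=\frac1\mu\sum_CV_C .$$

The following properties are immediate.

(V1) Each monomial contains at most one variable from each copy.

(V2) On $\{\pm1\}^{3\nu}$, $V_C$ is a nonnegative integer, and it is positive if $\xi^1$ violates $C$. It is zero if the three copies agree and satisfy $C$.

(V3) On $[-2,2]^{3\nu}$ we have $|V(\xi)-V(\xi')|\le8\|\xi-\xi'\|_\infty$.

If every assignment violates at least $s\mu$ clauses, then (V2) and multilinearity give $V\ge s$ on all of $[-1,1]^{3\nu}$.

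**3. An algorithm using polynomial labels on $S$.** In this section the numbers of strategies are arbitrary. A *bounded form* is a function $g(x_1,\dots,x_N)$ that is linear in each block $x_j$ and has values in $[-1,1]$ at the vertices of $S$. We also evaluate it at complex arguments. On $S$, the functions $z_{jh}$ and $W$ agree with bounded forms.

Let $G$ be the set of points of $S$ whose coordinates are multiples of $1/9$. This is the grid of the $Q$ triangulation in [13] with all $d_j=9$, and $|G|\le10^m$. We label $y\in G$ with Taylor polynomials. Let $P^k_yg(x)$ be the sum of the coefficients of $1,t,\dots,t^k$ in $g(y+t(x-y))$. It is a polynomial in $x$ of degree at most $k$.

Set $\rho=1/(2m)$. The first lemma says that every point has a neighbourhood on which some label is exponentially accurate.

3.1. LEMMA. *Let $g_1,\dots,g_M$ be bounded forms and let $v\in S$. There is $y\in G$ such that $|g_i(x)-P^k_yg_i(x)|\le3M2^{-k}$ for all $i$ and all $x\in S$ with $\|x-v\|_\infty\le\rho$.*

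PROOF. For each $j$, independently draw nine vertices of $S^{n_j}$ with distribution $v_j$. Denote them by $v_j+\chi_j^1,\dots,v_j+\chi_j^9$. Let $y_j=v_j+\chi_j$ be their average, so that $y\in G$. We first show that every bounded form satisfies

$$E|g(v+\alpha\chi)|^2\le1\qquad\text{for complex }\alpha\text{ with }|\alpha|\le3.\tag{3.1}$$

We use the Hoeffding decomposition $g(v+\alpha\chi)=\sum_J\alpha^{|J|}g(v_{-J},\chi_J)$, where $J$ runs over the sets of players. Its terms are orthogonal, because the $\chi_j$ are independent with mean zero. For the same reason, $g(v_{-J},\chi_J)$ is the average of $9^{|J|}$ orthogonal terms, each with second moment $b_J=E\,g(v_{-J},\chi^1_J)^2$. The left side of (3.1) is thus $\sum_J(|\alpha|^2/9)^{|J|}b_J$. Finally, $\sum_Jb_J=E\,g(v+\chi^1)^2\le1$, since $v+\chi^1$ is a vertex of $S$. This proves (3.1).

Write $x=v+\zeta$ and $\varphi(t)=g(y+t(x-y))=g(v+(1-t)\chi+t\zeta)$. Cauchy's estimates on the circle $|t|=2$ give

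$$|g(x)-P^k_yg(x)|\le2^{-k}\operatorname{avg}_{|t|=2}|\varphi(t)|.$$

Put $w=v+(1-t)\chi$ and expand in the coordinates of $\zeta$. For $|t|=2$ this gives

$$\sup_{\|\zeta\|_\infty\le\rho}|\varphi(t)|\le\sum_J(2\rho)^{|J|}\sum_{h}|g(w_{-J},e_h)|,$$

where $e_h$ runs over the pure profiles of the players in $J$.

Fixing the blocks in $J$ at $e_h$ leaves a bounded form, and $|1-t|\le3$. By (3.1), each $|g(w_{-J},e_h)|$ therefore has expectation at most $1$. The right side then has expectation at most $\prod_j(1+2\rho(n_j+1))\le e^{2\rho m}<3$.

Hence the supremum of the error over the neighbourhood has expectation below $3\cdot2^{-k}$. Summing over $g_1,\dots,g_M$ shows that some outcome $y$ works for all of them. ■

Outside this neighbourhood a label may be very inaccurate, so the polynomial problem may have spurious solutions. We separate the true solution from these by a random linear term. Put

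$$\delta=\frac{\varepsilon}{32m^3},\qquad\eta=\frac{\delta\rho}4 .$$

3.2. LEMMA. *Let $\Lambda:S\to R$ be continuous. Draw the $m$ coordinates of $c$ independently and uniformly from $\{\delta,2\delta,\dots,8m^2\delta\}$, and put $\Phi(x)=\Lambda(x)+c'x$. With probability at least $1/2$, any two points with $\Phi\le\min\Phi+\eta$ differ by less than $\rho$ in every coordinate.*

PROOF. Call such points *near-optimal*. Fix all coordinates of $c$ except the $i$th. Call a value of $c_i$ *bad* if it has near-optimal points $x^+,x^-$ with $x_i^+-x_i^-\ge\rho$.

Let $x$ be near-optimal for $c_i$, and let $\bar x$ be near-optimal for a larger value $\bar c_i$. Adding the two near-optimality inequalities gives $(\bar c_i-c_i)(\bar x_i-x_i)\le2\eta$. Hence $\bar x_i\le x_i+\rho/2$.

From one bad value to the next, $x_i^+$ therefore falls by at least $\rho/2$. So there are at most $2/\rho=4m$ bad values. The probability that some coordinate is bad is at most $m\cdot4m/(8m^2)=1/2$. ■

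We use the following result of real algebraic geometry ([19]; [3, Chapters 12 and 13]). Let a polynomial of degree at most $d\ge2$ in $p$ variables have integer coefficients of at most $\tau$ bits, and let its real zero set be bounded. In time $d^{O(p)}\tau^{O(1)}$ one can decide whether the zero set is empty. In the same time one can list rational points so that every connected component is within distance $2^{-\tau}$ of one of them.

3.3. PROPOSITION. *Let $g_1,\dots,g_M$ be bounded forms, let $\Lambda=\max_ig_i$, and let $0<\varepsilon<1$. Suppose that $\varepsilon$ and the vertex values have at most $\tau$ bits. With probability at least $1/2$, a point $x\in S$ with $\Lambda(x)\le\min\Lambda+\varepsilon$ can be found in time $\varepsilon^{-1}(\log(4mM/\varepsilon))^{O(m+M)}\tau^{O(1)}$.*

PROOF. Let $k=\lceil\log(12M/\eta)\rceil$. The algorithm has three steps.

*Step 0* [Perturbation]. Draw $c$ as in Lemma 3.2.

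*Step 1* [Solution of the labelled problems]. For each $y\in G$ and each multiple $\theta$ of $\eta/4$ in $[-1,2]$, let

$$X(y,\theta)=\{x\in S\mid P^k_yg_i(x)+c'x\le\theta\text{ for all }i\}.$$

List rational points of $S$ so that each connected component of $X(y,\theta)$ is within $\ell_1$-distance $\varepsilon/2$ of one of them.

*Step 2* [Selection]. Evaluate $\Lambda$ at all listed points and return the best one.

To carry out Step 1, substitute $x_{jh}=w_{jh}^2$, add a squared slack variable to each inequality, and sum the squares of the resulting equations. This gives one polynomial of degree at most $4k$ in $m+M$ variables. Its zero set is compact and maps continuously onto $X(y,\theta)$. Each component of $X(y,\theta)$ therefore contains the image of a component of the zero set. Apply the cited algorithm and project its output onto $S$.

The coefficients can be computed in time $2^{O(m+M)}\tau^{O(1)}$, and there are $O(10^mm^4/\varepsilon)$ pairs $(y,\theta)$. This proves the time bound.

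For correctness, assume the event of Lemma 3.2. Let $v$ minimize $\Phi$, and take $y$ from Lemma 3.1. Within sup-distance $\rho$ of $v$, all labels at $y$ have error at most $\eta/4$. Choose $\theta\in[\Phi(v)+\eta/4,\Phi(v)+\eta/2]$. Then $v\in X(y,\theta)$.

Any $x\in X(y,\theta)$ with $\|x-v\|_\infty\le\rho$ satisfies $\Phi(x)\le\theta+\eta/4\le\Phi(v)+\eta$. By Lemma 3.2 it then satisfies $\|x-v\|_\infty<\rho$. The component of $v$ therefore cannot leave this neighbourhood, and it consists of near-optimal points.

Since $0\le c'x\le\varepsilon/4$ on $S$, we have $\Lambda\le\min\Lambda+\varepsilon/2$ on this component. Bounded forms are $1$-Lipschitz on $S$ in the $\ell_1$ norm. So some listed point has $\Lambda\le\min\Lambda+\varepsilon$. ■

PROOF OF THEOREM 2.2. For each multiple $w$ of $\varepsilon/2$ in $[0,1]$, apply Proposition 3.3 with accuracy $\varepsilon/2$ to the $m+1$ forms $z_{jh}$ and $w-W$. Among the outputs that are $\varepsilon$-equilibria, return one with the largest $W$.

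For the value $w\in(W^*-\varepsilon/2,W^*]$ we have $\min\Lambda\le0$. That run therefore yields an $\varepsilon$-optimal equilibrium with probability at least $1/2$. The powers of $1/\varepsilon$ in the running time are $2^{O(m)}$. ■

**4. The lower bound at high accuracy.** Here a block of $D$ players stores a permutation of $D$ numbers. The useful fact is that every entry of the permutation matrix is a multilinear function of the mixed strategies.

4.1. PROPOSITION. *Let $N$ be large, $\ell\ge1$, $q=2^\ell$ and $2^{-N}\le\varepsilon\le2^{-q^8}$. From a formula $F$ with $\mu\le N\ell/400$ clauses one can construct, in time $2^{O(N)}$, a two-strategy $N$-person game such that*

(i) *$W^*\ge0.9$ if $F$ is satisfiable;*

(ii) *every $\varepsilon$-equilibrium has $W<0.4$ if $F$ is unsatisfiable.*

*The payoffs have $N^{O(1)}$ bits.*

PROOF. Let $D=q^2$, so that $4\le D\le N^{1/4}$. Let $A=\{1/D,2/D,\dots,1\}$. A block of $D$ players is *valid* if its means form a permutation of $A$. For a player $j$ of the block and $\alpha\in A$, put

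$$d_{j\alpha}(y)=\frac{\prod_{i\ne j}(y_i-\alpha)}{\prod_{\alpha'\ne\alpha}(\alpha'-\alpha)},$$

where $i$ runs over the block and $\alpha'$ over $A$. This function is multilinear and is bounded in absolute value by $(2D)^{D-1}$ on the cube. On a valid block it equals $1$ if $y_j=\alpha$ and $0$ otherwise.

*Encoding.* Identify $A$ with the plane $\mathbb F_q^2$, and identify $\mathbb F_q$ with $\{\pm1\}^\ell$. For each slope $t\in\mathbb F_q$, designate $q/2$ players of the block as *carriers* of slope $t$. If the mean of such a carrier is the point $(\alpha_1,\alpha_2)$, its word is $\alpha_2-t\alpha_1$.

Any prescribed words can be realized by a valid block. Indeed, each carrier must be placed on a prescribed line of its slope. A set of carriers with $p\le q$ different slopes has at most $pq/2$ members. Their lines cover at least $pq-p(p-1)/2\ge pq/2$ points. Hall's theorem assigns distinct points to the carriers, and the other players take the remaining points.

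A block thus stores $\ell D/2$ arbitrary bits. On valid blocks, each bit equals a signed sum $\sum_\alpha\pm d_{j\alpha}(y)$. This sum is multilinear and bounded by $(2D)^D$ on the cube.

Store the three copies of the variables of $F$ in three disjoint families of blocks. Let $X(y)\in R^{3\nu}$ be the vector of the corresponding signed sums. This uses $n\le18\mu/\ell+3D$ players.

*Tests.* For each block and each $\alpha\in A$, use the two tests $\pm2^{-D}\prod_j(y_j-\alpha)$.

Divide the clauses into $\lceil\mu/\ell\rceil$ batches of at most $\ell$ clauses. For each batch, use the test

$$B^{-1}\sum_{C\text{ in the batch}}V_C(X(y)),\qquad B=3\ell(2D)^{3D}.$$

By (V1), all these functions are multilinear, and they take values in $[-1,1]$. Their number is $M\le37\mu/\ell+6D+1\le N/10$, and $n+M\le N$.

If $F$ is satisfiable, encode a satisfying assignment in all three copies. All tests then vanish.

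Suppose that $F$ is unsatisfiable. Put $\eta=(2D)^{-4D}$ and $\gamma=(\eta/2)^D$, and assume that all tests are below $\gamma$ at some $y$. In every block, $\prod_j|y_j-\alpha|<\eta^D$ for each $\alpha\in A$. Every $\alpha$ is therefore within $\eta$ of some $y_j$. Since $\eta<1/(2D)$, different values $\alpha$ use different players. Hence $\|y-y^0\|_\infty<\eta$ for a point $y^0$ at which all blocks are valid.

By (V2), some batch test $g$ has $g(y^0)\ge1/B$. This test involves at most $5\ell D$ players, and its partial derivatives are bounded by $1$ on the cube. Thus

$$g(y)\ge1/B-5\ell D\eta\ge1/(2B)\ge\gamma,$$

where we used $(2D)^D\ge30\ell^2D$. This contradicts the assumption. So $\max_ig_i(y)\ge\gamma$ for every $y$.

Finally, $\gamma\ge(2D)^{-5D^2}\ge4\cdot2^{-D^4}\ge4\varepsilon$. Lemma 2.7 with $R=1$ now gives (i) and (ii). ■

PROOF OF THEOREM 2.4. Take $\varepsilon_0\le2^{-256}$ and put $\lambda(N)=\lfloor\log\log(1/\varepsilon(N))\rfloor$. Given a formula with a large number $\mu$ of clauses, choose the least large $N$ with $N\lambda(N)\ge6400\mu$. By regularity $\lambda(N)\le\lambda(N-1)+1$, so $N\lambda(N)=O(\mu)$. Proposition 4.1 applies with $\ell=\lfloor\lambda/8\rfloor\ge\lambda/16$.

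Suppose that an algorithm runs in time $t=O((\log(1/\varepsilon))^{cN})=O(2^{2cN\lambda})$. Run it twice on the constructed game. Accept if some output is an $\varepsilon$-equilibrium with $W\ge1/2$. An unsatisfiable formula is never accepted, and a satisfiable one is accepted with probability at least $3/4$.

The total time is $(2^Nt)^{O(1)}=2^{O((c+1/\lambda)\mu)}$, with an absolute constant in the exponent. For small $c$ and $\varepsilon_0$ this contradicts ETH. ■

**5. The lower bound at constant accuracy.** The tests of §4 have very small margins, so a different encoding is needed. Let $n$ be a power of two, and let $H$ be an orthogonal $n\times n$ matrix with entries $\pm n^{-1/2}$. Consider a group of $n$ players with realized strategies $a$ and means $y$. Write

$$w=Ha,\qquad u=Hy,\qquad\sigma^2=1-\|y\|_2^2/n .$$

The next lemma says that $w_r$ behaves like $u_r$ plus Gaussian noise. The variance $\sigma^2$ of this noise is the same for every $r$.

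5.1. LEMMA. *Uniformly in $y$, $r$, real $\alpha$ and $1\le f\le n^{1/8}$,*

$$E\cos(fw_r-\alpha)=e^{-f^2\sigma^2/2}\big(\cos(fu_r-\alpha)+O(f^3/\sqrt n)\big).$$

PROOF. Put $t_j=fH_{rj}$. Then

$$Ee^{it_ja_j}=\cos t_j+iy_j\sin t_j=\exp\big(it_jy_j-t_j^2(1-y_j^2)/2+O(|t_j|^3)\big).$$

Multiply over $j$, multiply by $e^{-i\alpha}$, and take real parts. ■

5.2. LEMMA. *Consider three groups, and let $w\in R^{3n}$ collect their transforms. Let $\Psi$ be twice continuously differentiable, with $\|\nabla\Psi\|_2\le B_1$ and $\sum_{r,r'}|\partial_r\partial_{r'}\Psi|\le B_2$ everywhere. Then, for all means,*

$$\operatorname{Var}\Psi(w)\le4B_1^2+12B_2^2/n .$$

PROOF. Let $\bar H$ be the block diagonal matrix with three blocks $H$. Reversing $a_j$ changes $w$ by $\pm2\bar He_j$, whose entries are at most $2/\sqrt n$ in absolute value. By Taylor's formula, $\Psi$ changes by at most $2|(\bar H'\nabla\Psi(w))_j|+2B_2/n$.

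The Efron–Stein inequality [8] bounds the variance by half the expected sum of the squares of these $3n$ changes. The claim follows because $\bar H$ is orthogonal. ■

We also use Spencer's theorem [22] in the following form. There is a rational constant $\beta\in(0,1]$ such that every $n\times n$ matrix with entries in $[-\beta,\beta]$ maps some vector of $\{\pm1\}^n$ into $[-\sqrt n,\sqrt n]^n$.

5.3. PROPOSITION. *For rational $s\in(0,1]$ there is $c_1>0$ with the following property. Fix $\Delta$ and $\gamma\in(0,1)$, and let $N$ be large. Let $F$ have $\mu$ clauses, where $N\le\mu\le c_1N\log\log N$, and let each variable occur in at most $\Delta$ clauses. In time $2^{O(N)}$ one can construct $N^{o(1)}$ tests with values $\pm1$, on at most $3N/4$ arguments, such that*

(i) *if $F$ is satisfiable, some $y$ has $\max_ig_i(y)\le-\gamma$;*

(ii) *every $y$ with $\max_ig_i(y)<\gamma$ satisfies $V(\xi(y))<s$.*

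*Here $\xi$ is a map into $[-1,1]^{3\nu}$ that depends on $N$, $s$ and $\nu$, but not on the clauses.*

PROOF. Use three groups of $n$ players, one for each copy of the variables, where $n$ is the power of two in $(N/8,N/4]$. Define

$$\theta=\frac s{50},\qquad K=\Big\lceil\frac7{\beta\theta}\Big\rceil,\qquad\ell=\Big\lfloor\frac{\log\log N}{10\log K}\Big\rfloor,\qquad\omega=K^\ell,$$

$$p=\omega^5,\qquad\kappa=\theta/\omega^2,\qquad\sigma_0^2=1-\beta^2/2 .$$

Then $\omega\to\infty$ and $\omega\le(\log N)^{1/10}$. Consequently both $e^{\omega^2}$ and $p^p$ are $N^{o(1)}$.

With $c_1=1/(960\log K)$ we have $\nu\le3\mu\le n\ell/2$. Assign to the variables distinct pairs $(r,b)$ with $1\le r\le n/2$ and $1\le b\le\ell$. In each group, estimate the variable with pair $(r,b)$ by

$$X_{rb}=e^{K^{2b}\sigma_0^2/2}\cos(K^bw_r).$$

Lemma 5.1 gives

$$EX_{rb}=e^{K^{2b}(\sigma_0^2-\sigma^2)/2}\big(\cos(K^bu_r)+o(1)\big).\tag{5.1}$$

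Let $X\in R^{3\nu}$ collect these estimates. Let $\xi(y)$ be $EX$ with each coordinate clipped to $[-1,1]$. By (V1) and the independence of the groups,

$$E\,V(X)=V(EX).\tag{5.2}$$

*Tests.* Each test compares a statistic with a threshold. It equals $+1$ if their difference, computed with error at most $1/N$, is positive. Otherwise it equals $-1$.

The *clause test* has statistic $V(X)$ and threshold $s/2$.

There is one *noise test* for each group and each $\alpha\in\{2\pi/p,4\pi/p,\dots,2\pi\}^p$. Its statistic is

$$T_\alpha=\frac1p\sum_{r=1}^p\cos(w_r-\alpha_r),$$

and its threshold is $e^{-\sigma_0^2/2}(1+\kappa/4)$. By Lemma 5.1,

$$ET_\alpha=e^{-\sigma^2/2}\Big(\frac1p\sum_{r=1}^p\cos(u_r-\alpha_r)+O(n^{-1/2})\Big).\tag{5.3}$$

There are $3p^p+1=N^{o(1)}$ tests, and their tables can be computed in time $2^{O(N)}$.

*Concentration.* For $T_\alpha$, Lemma 5.2 applies with $B_1^2=1/p$ and $B_2=1$. Its variance is therefore $O(\omega^{-5})=o(\kappa^2)$.

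Each $V_C(X)$ depends on at most five coordinates of $w$. Its first and second derivatives are bounded by $O(\omega^2e^{3\omega^2/2})=N^{o(1)}$. Each coordinate of $w$ enters at most $\Delta\ell$ clauses. For $V(X)$ we may therefore take $B_1^2=nN^{o(1)}/\mu^2\le N^{-1+o(1)}$ and $B_2=N^{o(1)}$. Its variance is $o(1)$.

Chebyshev's inequality now gives the following, uniformly in $y$.

(C) If the mean of a noise statistic is at least $\kappa/20$ above its threshold, the test has expectation $1-o(1)$. If the mean is at least $\kappa/20$ below the threshold, the expectation is $-1+o(1)$. The same holds for the clause test with margin $s/10$.

*Proof of* (i). Take a satisfying assignment and fix $r\le n/2$. We choose $u_r\in[0,\beta]$ so that, for every $b$, the number $K^bu_r$ lies within $\theta$ of a target modulo $2\pi$. The target is $0$ if the variable $(r,b)$ has value $+1$ or the pair is unused, and $\pi$ otherwise.

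The choice is made by nested intervals, starting from $[0,\beta]$. After stage $b$ we keep an interval of length $2\theta/K^b$. The next stage is possible because both $K\beta$ and $2K\theta$ exceed $2\pi+2\theta$.

Put $u_{r+n/2}=(\beta^2-u_r^2)^{1/2}$, so that $\|u\|_2^2=n\beta^2/2$. The matrix $\sqrt n\,H'\operatorname{diag}(u)$ has entries in $[-\beta,\beta]$. By Spencer's theorem we can change the signs of some $u_r$ so that $y=H'u$ lies in $[-1,1]^n$. These changes affect neither $\cos(K^bu_r)$ nor $\|u\|_2$. Use this $y$ in all three groups. Then $\sigma^2=\sigma_0^2$.

By (5.3), every noise statistic has mean at most $e^{-\sigma_0^2/2}(1+o(\kappa))$. By (5.1), $EX$ is within $2\theta$ in the sup norm of the three copies of the assignment. By (5.2), (V2) and (V3), $E\,V(X)\le16\theta=0.32s$. Now (C) gives (i).

*Proof of* (ii). Suppose that all tests have expectation below $\gamma$. We first show that every group has $\sigma^2>\sigma_0^2-\kappa$.

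If some group does not, choose $\alpha_r$ within $\pi/p$ of $u_r$ modulo $2\pi$, for $r\le p$. By (5.3),

$$ET_\alpha\ge e^{-\sigma_0^2/2}e^{\kappa/2}(1-O(p^{-2}))\ge e^{-\sigma_0^2/2}(1+\kappa/2-o(\kappa)).$$

By (C), this noise test has expectation $1-o(1)$, a contradiction.

Since $K^{2b}\kappa\le\theta$, (5.1) now gives $|EX_{rb}|\le e^{\theta/2}(1+o(1))\le1+\theta$. Hence $\|EX-\xi(y)\|_\infty\le\theta$.

Applying (C) and (5.2) to the clause test gives $V(EX)<0.6s$. By (V3), $V(\xi(y))<0.6s+8\theta<s$. ■

Given $\varepsilon_1<1$, fix $\gamma\in(\varepsilon_1,1)$, and apply Lemma 2.7 to these tests with $R=\lceil\log N\rceil$. We obtain a game with payoffs in $\{0,1\}$ and the following two properties.

(a) If $F$ is satisfiable, then $W^*\ge1-o(1)$.

(b) Every $\varepsilon_1$-equilibrium has $W=o(1)$ or $V(\xi(y))<s$.

If every assignment violates at least $s\mu$ clauses, then $V\ge s$ on the cube. In that case all $\varepsilon_1$-equilibria have $W=o(1)$.

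PROOF OF THEOREM 2.5. Take $\delta,s,\Delta$ from Gap-ETH, with $s$ rational. By regularity, $\varepsilon(N)\le\varepsilon_1$ for some $\varepsilon_1<1$ and all large $N$. Put

$$\lambda(N)=\lfloor\log\log(N/\varepsilon(N))\rfloor,\qquad c_2=\min(c_1,1/6400)/3 .$$

Given a formula with a large number $\mu$ of clauses, choose the least large $N$ with $c_2N\lambda(N)\ge\mu$. By regularity, $N\lambda(N)=O(\mu)$. Since $\lambda\to\infty$, we also have $N=o(\mu)$.

If $\varepsilon\ge1/N$, then $\lambda\le2\log\log N$, so Proposition 5.3 applies. Use the game just described, with acceptance level $(1-\varepsilon_1)/2$.

If $\varepsilon<1/N$, then $\lambda\le2\lfloor\log\log(1/\varepsilon)\rfloor$, so Proposition 4.1 applies as in the proof of Theorem 2.4. Use its game, with acceptance level $1/2$.

In both cases, a satisfiable formula makes every $\varepsilon$-optimal equilibrium have $W$ above the acceptance level. If every assignment violates at least $s\mu$ clauses, every $\varepsilon$-equilibrium has $W$ below that level.

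An algorithm with running time $O((\log(N/\varepsilon))^{cN})$ would therefore solve the gap problem in time $2^{O(c\mu)+o(\mu)}$. The implied constant depends only on $s$. For small $c$ this contradicts Gap-ETH. For constant $\varepsilon$, only the first case occurs when $N$ is large. ■

PROOF OF THEOREM 2.6. Take $s=1/8$, $\Delta=1$, $\varepsilon_1=\varepsilon$ and $\mu=\lfloor c_1N\log\log N\rfloor$. For $v\in\{\pm1\}^\mu$, let $F_v$ be the formula whose $i$th clause requires variable $i$ to equal $v_i$. By (a) and (b), an $\varepsilon$-optimal equilibrium of the game of $F_v$ has $V(\xi(y))<1/8$.

By (V2) and multilinearity,

$$V(\xi)\ge\frac1\mu\sum_i\frac{1-v_i\xi_i^1}2\qquad\text{on }[-1,1]^{3\mu}.$$

So the sign vector of $\xi^1(y)$ differs from $v$ in fewer than $\mu/4$ places.

The map $\xi$ does not depend on $v$. A single profile can therefore serve at most $\sum_{i\le\mu/4}\binom\mu i\le2^{0.82\mu}$ vectors $v$. At least $2^{0.18\mu}$ profiles are needed. ■

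**6. Applications.** Each application below has the upper bound that matches its lower bound, up to the constant in the exponent.

*Application 1: Solutions on a prescribed face.* Given a two-strategy game and a face $S'$ of $S$, distinguish the case that $S'$ contains a solution of the NLCP from the case that it contains no $\varepsilon$-equilibrium. A face is itself a product of unit simplices. Proposition 3.3, applied on $S'$ to the forms $z_{jh}$, solves this problem in time $(\log(N/\varepsilon))^{O(N)}$ for $\varepsilon\ge2^{-N}$.

For the lower bound, let $S'$ be the face on which all monitors are silent. In both reductions $W\ge0.9$ on $S'$, and the equilibrium of Lemma 2.7(i) lies in $S'$. The lower bounds of Theorems 2.4 and 2.5 therefore hold for this problem too.

*Application 2: Exact selection.* Whether a two-strategy game has $W^*\ge1/2$ can be decided in time $N^{O(N)}\tau^{O(1)}$. To do so, apply the algebraic algorithm quoted in §3 directly to the system $z(x)\le0$, $W(x)\ge1/2$. Proposition 4.1 with $\varepsilon=2^{-N}$ shows that time $N^{\Omega(N)}$ is necessary under ETH. The exact decision problem thus has complexity $L^{\Theta(\log\log L)}$ under ETH.

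*Application 3: Threat points.* Let one player with at most $N$ strategies face $N$ two-strategy opponents who randomize independently. The player's threat point is the least best-reply payoff to which the opponents can hold that player; see [5] for its role in repeated games. Proposition 3.3 approximates it to any fixed additive error in time $(\log N)^{O(N)}$.

For the lower bound, give the player one strategy for each test of Proposition 5.3, with payoff $(1+g_i)/2$. In the two cases of the gap problem, the threat point is at most $(1-\gamma)/2$ or at least $(1+\gamma)/2$, respectively. Under Gap-ETH, every fixed additive error below $1/2$ therefore requires time $(\log N)^{\Omega(N)}$.

**References**

[1] Arieli, I. and Babichenko, Y. (2017). Simple Approximate Equilibria in Games with Many Players. arXiv:1701.07956.

[2] Babichenko, Y., Barman, S. and Peretz, R. (2017). Empirical Distribution of Equilibrium Play and Its Testing Application. *Math. Oper. Res.* **42** 15–29.

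[3] Basu, S., Pollack, R. and Roy, M.-F. (2006). *Algorithms in Real Algebraic Geometry*, 2nd ed. Springer, Berlin.

[4] Beier, R. and Vöcking, B. (2006). Typical Properties of Winners and Losers in Discrete Optimization. *SIAM J. Comput.* **35** 855–881.

[5] Borgs, C., Chayes, J., Immorlica, N., Kalai, A. T., Mirrokni, V. and Papadimitriou, C. (2010). The Myth of the Folk Theorem. *Games Econom. Behav.* **70** 34–43.

[6] Braverman, M., Ko, Y. K. and Weinstein, O. (2015). Approximating the Best Nash Equilibrium in $n^{o(\log n)}$-Time Breaks the Exponential Time Hypothesis. *Proc. SODA* 970–982.

[7] Dinur, I. (2016). Mildly Exponential Reduction from Gap 3SAT to Polynomial-Gap Label-Cover. ECCC Report TR16-128.

[8] Efron, B. and Stein, C. (1981). The Jackknife Estimate of Variance. *Ann. Statist.* **9** 586–596. For the form used here, see Boucheron, S., Lugosi, G. and Massart, P. (2013), *Concentration Inequalities*, Oxford University Press, Theorem 3.1.

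[9] Gilboa, I. and Zemel, E. (1989). Nash and Correlated Equilibria: Some Complexity Considerations. *Games Econom. Behav.* **1** 80–93.

[10] Golowich, N. (2026). The Fine-Grained Complexity of Approximate Nash Equilibrium and Free Games. arXiv:2609.07136.

[11] Hazan, E. and Krauthgamer, R. (2011). How Hard Is It to Approximate the Best Nash Equilibrium? *SIAM J. Comput.* **40** 79–91.

[12] Impagliazzo, R., Paturi, R. and Zane, F. (2001). Which Problems Have Strongly Exponential Complexity? *J. Comput. System Sci.* **63** 512–530.

[13] van der Laan, G., Talman, A. J. J. and Van der Heyden, L. (1987). Simplicial Variable Dimension Algorithms for Solving the Nonlinear Complementarity Problem on a Product of Unit Simplices Using a General Labelling. *Math. Oper. Res.* **12** 377–397.

[14] Lipton, R. J., Markakis, E. and Mehta, A. (2003). Playing Large Games Using Simple Strategies. *Proc. ACM Conference on Electronic Commerce* 36–41.

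[15] Manurangsi, P. and Raghavendra, P. (2017). A Birthday Repetition Theorem and Complexity of Approximating Dense CSPs. *Proc. ICALP*, Article 78.

[16] McKelvey, R. D. and McLennan, A. (1997). The Maximal Number of Regular Totally Mixed Nash Equilibria. *J. Econom. Theory* **72** 411–425.

[17] Mulmuley, K., Vazirani, U. V. and Vazirani, V. V. (1987). Matching Is as Easy as Matrix Inversion. *Combinatorica* **7** 105–113.

[18] Papadimitriou, C. H. and Yannakakis, M. (1991). Optimization, Approximation, and Complexity Classes. *J. Comput. System Sci.* **43** 425–440.

[19] Renegar, J. (1992). On the Computational Complexity of Approximating Solutions for Real Algebraic Formulae. *SIAM J. Comput.* **21** 1008–1025.

[20] Rubinstein, A. (2016). Settling the Complexity of Computing Approximate Two-Player Nash Equilibria. *Proc. FOCS* 258–265.

[21] Scarf, H. (1973). *The Computation of Economic Equilibria*. Yale University Press, New Haven.

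[22] Spencer, J. (1985). Six Standard Deviations Suffice. *Trans. Amer. Math. Soc.* **289** 679–706.

[23] Vapnik, V. N. (1995). *The Nature of Statistical Learning Theory*. Springer, New York.
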